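# On the Q-Order of Newton-Iterative Methods with Prescribed Numbers of Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherman proved that a Newton-iterative method converges R-quadratically if it takes $2^k$ inner iterations at step $k$. We ask whether any schedule of inner iterations fixed in advance gives Q-quadratic convergence. For a fixed splitting, under generic spectral and nondegeneracy conditions, we find the exact asymptotic error of Sherman's schedule on half, or almost all, of the starting points near the root. It does not depend on the starting point, and the convergence is not Q-quadratic. One problem in two unknowns defeats every deterministic schedule. Yet if a random integer between $0$ and $k^2$ is subtracted from $2^k$, the method is almost surely Q-quadratic from each nearby starting point, under Sherman's hypotheses alone. Within a class of independent random schedules we determine exactly how much randomness this takes.

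## 1. Introduction

Suppose that $x^*$ solves a system of $N$ nonlinear equations
$$F(x)=0 \tag{1.1}$$
and that $F'(x^*)$ is nonsingular. A Newton-iterative method sets $x_{k+1}=x_k-\delta_k$, where $\delta_k$ results from $m_k\ge1$ steps of a stationary linear iteration, started from zero, on the system
$$F'(x_k)\,\delta=F(x_k). \tag{1.2}$$
We call $\{m_k\}$ the *schedule*, and write $M_k=m_0+\dots+m_{k-1}$ and $e_k=x_k-x^*$. Convergence is *R-quadratic* if $\|e_k\|=O(c^{2^k})$ for some $c<1$. It is *Q-quadratic* if $\|e_{k+1}\|=O(\|e_k\|^2)$, as it is for Newton's method.

Local convergence, superlinear when $m_k\to\infty$, is classical (cf. Ortega and Rheinboldt [9]). Sherman [10] proved that $\|e_{k+1}\|\le c^{m_k}\|e_k\|$ near $x^*$ whenever
$$\sup_k\,(m_k-M_k)<\infty . \tag{1.3}$$
In particular $m_k=2^k$ gives R-quadratic convergence. He points out that this is weaker than Q-quadratic convergence.

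Dembo, Eisenstat, and Steihaug [4] showed that a convergent sequence of inexact Newton iterates is Q-quadratic exactly when the residuals in (1.2) are $O(\|F(x_k)\|^2)$ (see also Cătinaş [2, 3]). This can be enforced by monitoring the residuals (cf. Eisenstat and Walker [5]), but it does not say whether a prescribed schedule will comply. Forsgren [6] uses doubling within cycles of $p$ steps, with a new factorization in each cycle, and obtains $p$-step order $2^p$. We know of no work that decides whether Sherman's schedule, or any other, is Q-quadratic without such feedback or refactorization.

In this paper we give three answers.

1. *Doubling is not Q-quadratic.* Fix a splitting whose iteration matrix at $x^*$ has spectral radius $\rho$, attained only at a simple real eigenvalue or a simple complex pair. Let $F$ be $C^3$, and assume the generic conditions (iv)–(v) below. Then $\|e_k\|$ has exact order $\rho^{2^k}/k$, and $\|e_{k+1}\|/\|e_k\|^2$ has exact order $k$. This happens on a set of starting points of density at least $1/2$ at $x^*$ in the real case, and of density $1$ in the complex case.
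2. *No deterministic schedule works on all problems.* For one analytic problem with $N=2$, every schedule fails to be Q-quadratic from some starting points arbitrarily near the root.
3. *A random schedule does, with no more inner iterations than Sherman's.* For each problem satisfying his hypotheses and each nearby starting point, the schedule (3.1) is almost surely Q-quadratic. For independent, finitely valued $m_k$ with the growth (4.5), such a guarantee holds if and only if $\sum_k\max_m\Pr(m_k=m)<\infty$.

The proof of the first result uses the Leau–Fatou coordinate of parabolic dynamics (cf. Milnor [8], §10), together with an averaging argument. Averaging occurs in a different nonautonomous parabolic problem in Astorg and Bianchi [1].

Section 2 describes a model problem, and Section 3 uses it to motivate the random schedule. Section 4 states the results, and Section 5 applies them to a semilinear Poisson equation. The proofs of the results of Section 4 are in the appendix.

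## 2. A Model Problem

Identify $\mathbb R^2$ with $\mathbb C$, fix $0<\lambda<1$, and take
$$F(z)=\frac{z}{1+z},\qquad B(z)=\frac{F'(z)}{1-\lambda}. \tag{2.1}$$
The inner iteration $\delta\mapsto\delta-B^{-1}(F'\delta-F)$ multiplies its error by $\lambda$, and the exact Newton correction is $z(1+z)$. Hence
$$z_{k+1}=\lambda^{m_k}z_k-(1-\lambda^{m_k})z_k^2 ,$$
and $z_k\to0$ for every schedule if $|z_0|<1-\lambda$. Put
$$t_k=(\lambda^{-m_k}-1)z_k,\qquad c_k=(1-\lambda^{m_k})\lambda^{M_k-m_k}.$$
Then $z_{k+1}=\lambda^{m_k}z_k(1-t_k)$, and
$$t_{k+1}=\frac{c_{k+1}}{c_k}\,t_k(1-t_k),\qquad \frac{z_{k+1}}{z_k^2}=(1-\lambda^{m_k})\frac{1-t_k}{t_k}. \tag{2.2}$$
The method is thus a logistic iteration whose parameters are set by the schedule. Unless it terminates, it is Q-quadratic exactly when $t_k$ stays away from zero.

## 3. Schedules for the Model Problem

For $m_k=2^k$ the logistic parameter is $1+\lambda^{2^k}$, and (2.2) tends to the parabolic map $t\mapsto t-t^2$. Small positive orbits decay like $1/k$, and negative orbits escape to infinity. We should therefore expect Q-quadratic convergence on one side of the root only.

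The origin can be made repelling. For $m_k=2^{k+1}-1$ the parameter tends to $1/\lambda$, so the whole logistic family appears as $\lambda$ varies. But now an orbit may pass close to $t=1$. There the error of the inner iteration cancels Newton's own error. The next iterate is unusually accurate, and the following step, whose $m_k$ was fixed beforehand, cannot square that accuracy.

For a given iterate, only a bounded number of values of $m_k$ cause cancellation. This suggests drawing $m_k$ from a widening window:
$$m_k=\max\{1,\;2^k-\xi_k\},\qquad \xi_k\text{ independent and uniform on }\{0,1,\dots,k^2\}. \tag{3.1}$$
Cancellation then has summable probability. The subtraction also makes $m_k-M_k$ grow like $k^3/6$, so the origin in (2.2) is strongly repelling.

## 4. Convergence Results

Let the inner iteration be $\delta\mapsto\delta-B(x)^{-1}(F'(x)\delta-F(x))$. Put $H(x)=I-B(x)^{-1}F'(x)$ and $H_*=H(x^*)$. We assume that for $x$ near $x^*$:

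(i) $F$ is differentiable, $F'(x^*)$ is nonsingular, and $\|F'(x)-F'(x^*)\|\le L\|x-x^*\|$;

(ii) $B(x^*)$ is nonsingular, and $\|B(x)-B(x^*)\|\le L\|x-x^*\|$;

(iii) the spectral radius $\rho$ of $H_*$ is less than $1$.

These are the hypotheses of [10], in the spectral radius form noted there. They imply convergence, for every schedule, from a ball about $x^*$ (Lemma A.1). With $e=x-x^*$, let
$$n(e)=e-F'(x)^{-1}F(x)=O(\|e\|^2)$$
be the error after an exact Newton step. Summing the inner iteration gives
$$e_{k+1}=n(e_k)+H(x_k)^{m_k}\big(e_k-n(e_k)\big). \tag{4.1}$$

Our first theorem needs two more assumptions.

(iv) $H_*$ has an algebraically simple eigenvalue $\lambda\neq0$, and all eigenvalues other than $\lambda,\bar\lambda$ have smaller modulus. If $\lambda=\rho e^{i\vartheta}$ is not real, then $\sum_{j<k}e^{i2^j\vartheta}=o(k)$.

(v) $F$ is $C^3$ near $x^*$, and $\ell(Q(v))\ne0$. Here $Q(u)=\frac12F'(x^*)^{-1}F''(x^*)(u,u)$, and $v$ and $\ell$ are right and left eigenvectors for $\lambda$ with $\ell(v)=1$.

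The condition on $\vartheta$ holds for almost every $\vartheta$, by Borel's theorem on normal numbers (cf. Kuipers and Niederreiter [7]). We scale $v$ so that $\ell(Q(v))=1$, and put $\chi(e)=\ell(e)/\lambda$. If $\lambda$ is real, so are $v$, $\ell$, and $\chi$.

**Theorem 4.1:** Assume (i)–(v), let $m_k=2^k$, and let $\mathcal K\subset\mathbb R^N$ be a closed cone.

(a) Suppose that $\chi(e)\notin[0,\infty)$ for all nonzero $e\in\mathcal K$. Then for all sufficiently small nonzero $e_0\in\mathcal K$,
$$e_k=-\frac1k\,\lambda^{2^k}v+o\Big(\frac{\rho^{2^k}}k\Big)\quad\text{or}\quad e_k=-\frac2k\operatorname{Re}\big(\lambda^{2^k}v\big)+o\Big(\frac{\rho^{2^k}}k\Big), \tag{4.2}$$
according as $\lambda$ is real or not. In particular $\|e_{k+1}\|/\|e_k\|^2$ has exact order $k$.

(b) Suppose that $\lambda$ is real, that the quadratic form $\ell\circ Q$ is definite, and that $\chi(e)>0$ for all nonzero $e\in\mathcal K$. Then for all sufficiently small nonzero $e_0\in\mathcal K$,
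$$e_{k+1}=n(e_k)+o(\|e_k\|^2), \tag{4.3}$$
so that the convergence is Q-quadratic, and
$$\liminf_k\|e_k\|^{1/2^k}>\rho. \tag{4.4}$$

The leading term in (4.2) does not involve $e_0$. By (4.4), the Q-quadratic sequences in (b) are *slower* than the sequences in (a).

The cones allowed in (a) exhaust an open half-space if $\lambda$ is real. Otherwise they exhaust everything outside a subset of a hyperplane. The cones in (b) exhaust the opposite half-space. Hence we have the following corollary.

**Corollary 4.2:** Assume (i)–(v) and let $m_k=2^k$. As $\varepsilon\to0$, Q-quadratic convergence fails on at least a fraction $\frac12-o(1)$ of the ball $\|e_0\|<\varepsilon$, and on a fraction $1-o(1)$ if $\lambda$ is not real. If $\lambda$ is real and $\ell\circ Q$ is definite, the fraction tends to exactly $\frac12$.

Changing the schedule deterministically does not remove the failure.

**Theorem 4.3:** Consider (2.1), with any $\lambda\in(0,1)$ and any schedule.

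(a) If (1.3) holds, then $|z_{k+1}|/|z_k|^2\to\infty$ for all sufficiently small $z_0>0$.

(b) If (1.3) fails, every neighborhood of $0$ contains a $z_0$ for which $0\ne z_k\to0$ and $\limsup_k|z_{k+1}|/|z_k|^p=\infty$ for every $p>1$.

We now state the main positive result. It requires neither (iv) nor (v).

**Theorem 4.4:** Let the $m_k$ be independent random positive integers, each taking finitely many values. Suppose that almost surely
$$m_k/2^k\to1\qquad\text{and}\qquad (m_k-M_k)/k^2\to\infty , \tag{4.5}$$
and put $\pi_k=\max_m\Pr(m_k=m)$.

(a) Let $\sum\pi_k<\infty$. For every problem satisfying (i)–(iii) and every $x_0$, it is almost surely true that if $x_k\to x^*$, then (4.3) holds.

(b) Let $\sum\pi_k=\infty$. There are a problem with $N=1$ satisfying (i)–(iii) and an $x_0$ for which, almost surely, $x_k\to x^*$ but not Q-quadratically.

Relation (4.3) says that, up to $o(\|e_k\|^2)$, the steps are exact Newton steps. The null set in (a) may depend on the problem and on $x_0$, and Theorem 4.3 shows that some such dependence is unavoidable.

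To illustrate the criterion, let $m_k$ be uniform, for large $k$, on $w_k\le k^2$ consecutive integers ending at $2^k-k^2$. Then (4.5) holds. Windows of width about $k\log^2k$ suffice, while those of width about $k\log k$ do not.

**Corollary 4.5:** Assume (i)–(iii) and use the schedule (3.1). From each $x_0$ near $x^*$ the convergence is almost surely Q-quadratic, and (4.3) holds. Moreover, there are a norm and a $c<1$ in which $\|e_{k+1}\|\le c^{2^k}\|e_k\|$ for every realization of the schedule.

## 5. Ramifications for a Semilinear Problem

The five-point discretization of $-\Delta u=g(u)$ on the unit square, with zero boundary values, is
$$F(V)=AV-h^2g(V)=0 .$$
We take $N>1$ and the natural ordering. Assume that $g$ is $C^3$, that $g''$ never vanishes, and that $J=F'(V^*)$ is positive definite at the solution $V^*$. An example is $g(u)=-e^u$.

Write $B=B(V^*)$ and $W=B-J$. If $w^TW=\lambda w^TB$, then $w^TJ=(1-\lambda)w^TB$ is a left eigenvector of $H_*=B^{-1}W$. For the dominant eigenvalue, $\ell(Q(u))$ is therefore a nonzero multiple of
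$$\sum_i w_i\,g''(V_i^*)\,u_i^2 .$$
This form is definite if $w>0$. We verify positivity for two methods.

*Newton–SOR.* Write $J=D-E-E^T$, with $D$ diagonal and $E$ strictly lower triangular, so that $B=D/\omega-E$. Let $\mu<1$ and $p>0$ be the Perron root and vector of $D^{-1}(E+E^T)$. Suppose that $1\le\omega<2/(1+\sqrt{1-\mu^2})$.

By the theory of consistently ordered matrices (cf. Young [11]), $H_*$ has a simple, strictly dominant eigenvalue $\lambda\in(0,1)$, with $\lambda+\omega-1=\omega\mu\sqrt\lambda$. Let $\Lambda$ be diagonal, with entry $\lambda^{(i+j)/2}$ at the mesh point $(i,j)$. Then
$$\Lambda^{-1}(\lambda B-W)\Lambda=\sqrt\lambda\,(\mu D-E-E^T),$$
so we may take $w=\Lambda^{-1}p>0$.

*Newton–Richardson with a fixed factorization.* Let $B=F'(\bar V)$, where $\bar V$ is fixed near $V^*$ and all components of $\bar V-V^*$ have the same strict sign. Then $B^{-1}$ is a positive matrix, and $W$ is diagonal with diagonal entries of one strict sign. Perron's theorem, applied to $H_*$ or $-H_*$, gives a simple, strictly dominant eigenvalue with a positive eigenvector. Since $B$ and $W$ are symmetric, this eigenvector serves as $w$.

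Corollary 4.2 now gives the following result.

**Theorem 5.1:** For either method, on a fixed mesh and with $m_k=2^k$, the starting points from which the convergence is Q-quadratic have density exactly $1/2$ at $V^*$. The error obeys (4.2) on another set of density $1/2$.

Sherman's own Newton–Richardson method has $B=F'(V_0)/\gamma$, with $0<\gamma<2$. Its splitting changes with the starting point, so Theorem 5.1 does not cover it. Theorem 4.4 does, since $B$ is a constant matrix once $V_0$ is chosen. Indeed $H(V)=(1-\gamma)I+O(\|e_0\|)$ for $\|V-V^*\|\le\|e_0\|$, so (4.1) gives convergence for every schedule when $e_0$ is small. With (3.1), that method is almost surely Q-quadratic. It needs one factorization and no residual tests.

## 6. Conclusion

Doubling balances the inner error against Newton's error so closely that, under (iv)–(v), the rescaled iteration is parabolic. No deterministic schedule gives Q-quadratic convergence on all problems from all nearby starting points. A random perturbation of polynomial size gives it almost surely.

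These are asymptotic statements in exact arithmetic. They concern the regularity of convergence, and we do not claim that randomization shortens a computation. We leave open whether one deterministic schedule with $m_k=O(2^k)$ is Q-quadratic on every analytic problem from *almost* every nearby starting point.

## Appendix: Proofs of Convergence Results

Throughout, $C$ and $c$ denote positive constants independent of $k$, which may change from line to line. We use the norm provided by the first lemma, whose argument is standard (cf. [9], [10]).

**Lemma A.1:** Assume (i)–(iii). There are a norm, a $\kappa\in(\rho,1)$, and a ball about $x^*$ in which
$$\|H(x)\|\le\kappa,\qquad \|H(x)-H_*\|\le C\|e\|,\qquad \|n(e)\|\le C\|e\|^2,$$
and, for all $m\ge0$,
$$\|H(x)^m(e-n(e))-H_*^me\|\le C\kappa^m\|e\|^2 . \tag{A.1}$$
In this ball $\|e_{k+1}\|\le\kappa\|e_k\|$ for every schedule.

**Proof:** Choose $\rho<\kappa_0<\kappa<1$ and a norm with $\|H_*\|<\kappa_0$. The bounds on $H(x)-H_*$ and $n$ follow from (i), (ii), and the mean value inequality. Shrink the ball so that $\|H(x)\|\le\kappa_0$. The identity
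$$H(x)^m-H_*^m=\sum_{i=0}^{m-1}H_*^{m-1-i}\,(H(x)-H_*)\,H(x)^i \tag{A.2}$$
bounds its left side by $Cm\kappa_0^{m-1}\|e\|\le C\kappa^m\|e\|$. This gives (A.1). Finally, (4.1) gives $\|e_{k+1}\|\le(\kappa_0+C\|e_k\|)\|e_k\|$. ∎

**Proof of Theorem 4.1:** In this proof all constants are independent of $e_0$. Put
$$U_k=e_k/\rho^{2^k},\qquad \zeta_k=(\lambda/\rho)^{2^k},\qquad s_k=\ell(U_k)/\zeta_k ,$$
so that $s_0=\chi(e_0)$. We have $n(e)=Q(e)+O(\|e\|^3)$ and $\|e_k\|\le\kappa^k\|e_0\|$. Hence (4.1) and (A.1) give
$$U_{k+1}=(H_*/\rho)^{2^k}U_k+Q(U_k)+O(\kappa^k\|U_k\|^2), \tag{A.3}$$
$$s_{k+1}=s_k+\zeta_k^{-2}\ell(Q(U_k))+O(\kappa^k\|U_k\|^2). \tag{A.4}$$

*Part (a).* Let $P$ be the real spectral projector for $\{\lambda,\bar\lambda\}$, and put $y_k=(I-P)U_k$. Then $PU_k$ equals $\zeta_ks_kv$ in the real case and $2\operatorname{Re}(\zeta_ks_kv)$ in the complex case. Give $\ker P$ a norm $|\cdot|$ in which $H_*/\rho$ has norm at most $\sigma\in(0,1)$. By compactness there is a $K\ge1$ with $|y_0|\le K|s_0|$ on $\mathcal K$.

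Suppose that $|y_k|\le K|s_k|$ and $0<|s_k|\le\delta$. By (A.3) and (A.4),
$$|s_{k+1}-s_k|\le C|s_k|^2,\qquad |y_{k+1}|\le(K\sigma^{k+1}+C|s_k|)\,|s_k| .$$
If $\delta$ is small, these imply $s_{k+1}\ne0$ and $|y_{k+1}|\le K|s_{k+1}|$. Thus, as long as the $|s_k|$ remain at most $\delta$,
$$|y_k|\le C(\sigma^k+|s_k|)\,|s_k|. \tag{A.5}$$

Put $\phi_k=\bar s_k/s_k$. Since $\ell(Q(v))=1$,
$$\zeta_k^{-2}\ell(Q(PU_k))=s_k^2\,\big(1+b\,\zeta_k^{-2}\phi_k+b'\zeta_k^{-4}\phi_k^2\big),$$
where $b$ and $b'$ are constants that vanish in the real case. Let $Z_k=-1/s_k$ and $\tau=\max(\sigma,\kappa)$. Because $Z_{k+1}-Z_k=(s_{k+1}-s_k)/(s_ks_{k+1})$, relations (A.4) and (A.5) yield
$$Z_{k+1}=Z_k+1+b\,\zeta_k^{-2}\phi_k+b'\zeta_k^{-4}\phi_k^2+O(\tau^k+|Z_k|^{-1}), \tag{A.6}$$
and also $|\phi_{k+1}-\phi_k|\le C/|Z_k|$.

By the hypothesis on $\mathcal K$, the argument of $Z_0$ is bounded away from $\pi$. So there is an $\eta\in(0,1)$ with
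$$|Z_0+k|\ge2\eta\,(|Z_0|+k)\qquad\text{for all }k\ge0.$$
We show by induction that, if $|Z_0|$ is large enough,
$$|Z_k|\ge\eta\,(|Z_0|+k). \tag{A.7}$$

Take $|Z_0|\ge\max\{1,1/(\eta\delta)\}$, and suppose that (A.7) holds at all indices $j<k$. Then (A.6) is valid at these indices, and $|\phi_{j+1}-\phi_j|\le C/(j+1)$. In the complex case put
$$S_j=\Big|\sum_{i<j}\zeta_i^{-2}\Big|+\Big|\sum_{i<j}\zeta_i^{-4}\Big|,$$
and in the real case put $S_j=0$. By (iv), $S_j=o(j)$. Add the relations (A.6), treating the two oscillating terms by summation by parts. We obtain
$$|Z_k-Z_0-k|\le\psi(k):=C\Big(1+\log(k+1)+S_k+\sum_{j=1}^kS_j/j\Big).$$
The function $\psi$ is $o(k)$ and does not depend on $e_0$. If $\eta|Z_0|\ge\sup_k(\psi(k)-\eta k)$, then (A.7) follows at index $k$. This completes the induction.

Consequently $Z_k=k+o(k)$ and $s_k=-1/k+o(1/k)$. By (A.5), $y_k=O(k^{-2})$. This proves (4.2). In the complex case $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent, so in both cases $\|e_k\|$ has exact order $\rho^{2^k}/k$. The statement about the quotients follows.

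*Part (b).* Here $\zeta_k^2=1$, and $\ell\circ Q$ is positive definite because $\ell(Q(v))=1$. By (A.4) there is a $k_0$, independent of $e_0$, such that
$$s_{k+1}\ge s_k+c\,s_k^2\qquad(k\ge k_0).$$
Also $s_{k_0}=\chi(e_0)+O(\|e_0\|^2)$, which is positive for small nonzero $e_0\in\mathcal K$. Hence $s_k\to+\infty$. The inequality $cs_{k+1}\ge(cs_k)^2$ now gives $\liminf s_k^{1/2^k}>1$, and (4.4) follows. Therefore
$$\|H_*^{2^k}e_k\|\le C\rho^{2^k}\|e_k\|=o(\|e_k\|^2).$$
With (4.1) and (A.1), this gives (4.3). ∎

The next lemma uses Montel's theorem (cf. Milnor [8], §3): a sequence of holomorphic functions that omit $0$ and $1$ on a plane domain has a subsequence converging locally uniformly, either to a holomorphic function or to $\infty$.

**Lemma A.2:** In (2.2), suppose that $\{c_k\}$ is unbounded. For every $k$ and $\eta>0$ there is a value of $t_k$, with $0<|t_k|<\eta$, for which $t_l=1$ at some $l\ge k$.

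**Proof:** For $l\ge k$ write $t_l=f_l(t_k)$. The $f_l$ are polynomials, with $f_l(0)=0$ and $f_l'(0)=c_l/c_k$. If the lemma is false, they omit $1$ on the disc $|t|<\eta$. By (2.2) they then omit $0$ on the punctured disc.

Choose a subsequence with $f_l'(0)\to\infty$, and apply Montel's theorem on the punctured disc. A holomorphic limit contradicts Cauchy's estimate for $f_l'(0)$. The limit $\infty$ contradicts the maximum principle for $1/(f_l-1)$, which is holomorphic on the disc and equals $-1$ at $0$. ∎

**Proof of Theorem 4.3:** Condition (1.3) holds exactly when $\{c_k\}$ is bounded.

(a) Put $u_k=z_k/\lambda^{M_k}$, so that $t_k=c_ku_k$ and $u_{k+1}=u_k(1-t_k)$. If $0<z_0<\min\{1-\lambda,\,1/\sup c_k\}$, the $u_k$ are positive and decreasing. If their limit is zero, then $t_k\to0$. If it is positive, then $\prod(1-t_k)$ converges to a nonzero value, and again $t_k\to0$. Now apply (2.2).

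(b) Regard $z_k$ and $t_k$ as polynomials in $z_0$. They are nonconstant. Let $\Delta_0$ be any closed disc centered at $0$ with radius less than $1-\lambda$, and let $k_0=0$.

Suppose that $t_{k_\nu}$ vanishes at the center of a closed disc $\Delta_\nu$. It maps the interior of $\Delta_\nu$ onto a neighborhood of $0$. By Lemma A.2, there is an interior point at which the sequence $\{t_k\}$ vanishes for the first time at some index $k_{\nu+1}>k_\nu$. About this point choose a closed disc $\Delta_{\nu+1}\subset\Delta_\nu$ so small that on it, with $k=k_{\nu+1}$,
$$z_i\ne0\quad(i<k),\qquad |z_k|\le\tfrac12\lambda^{(\nu+1)m_k}.$$

Take $z_0$ in all the discs. No $z_k$ vanishes. For $k=k_\nu$ with $\nu\ge1$ we have $|t_k|\le\frac12$, so
$$|z_{k+1}|\ge\tfrac12\lambda^{m_k}|z_k|\ge\tfrac12|z_k|^{1+1/\nu}.$$
Since $z_k\to0$, the assertion follows. ∎

For Theorem 4.4, let $r_1>\dots>r_q>0$ be the distinct nonzero moduli of the eigenvalues of $H_*$. Let $P_j$ be the spectral projector for the eigenvalues of modulus $r_j$. For $m\ge N$ we have $H_*^m=\sum_jH_*^mP_j$. The Jordan form gives, for $i\ge0$,
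$$\|H_*^i(I-P_1-\dots-P_{j-1})\|\le C(i+1)^Nr_j^i,\qquad \|H_*^iP_j\|\le C(i+1)^Nr_j^i, \tag{A.8}$$
$$\|H_*^iP_je\|\ge c\,(i+1)^{-N}r_j^i\,\|P_je\|. \tag{A.9}$$

**Lemma A.3:** Under the hypotheses of Theorem 4.4(a), almost surely, for all $j$ and all large $k$ at which $n(e_k)$ is defined,
$$\|P_jn(e_k)+H_*^{m_k}P_je_k\|\ge\tfrac12\|H_*^{m_k}P_je_k\|. \tag{A.10}$$

**Proof:** If $\|a+H_*^my\|<\frac12\|H_*^my\|$, then
$$\tfrac23\|a\|<\|H_*^my\|<2\|a\|.$$
Since $\|H_*\|\le\kappa$, this can hold, for given $a$ and $y$, for at most $K_0=1+\log3/\log(1/\kappa)$ values of $m$. The vector $e_k$ is determined by $m_0,\dots,m_{k-1}$, and $m_k$ is independent of these. So (A.10) fails at step $k$ with probability at most $qK_0\pi_k$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Theorem 4.4(a):** Fix a realization for which (4.5) and Lemma A.3 hold and $x_k\to x^*$. We may assume that no $e_k$ vanishes. By (4.1) and (A.1), it suffices to show that
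$$\|H_*^{m_k}e_k\|=o(\|e_k\|^2). \tag{A.11}$$
We write $m$ for $m_k$, and $\Gamma_k$ for any positive sequence with $\log\Gamma_k=o(2^k)$.

Fix $\theta\in(\kappa,1)$. Call $j$ *active* if, for infinitely many $k$,
$$\|P_je_k\|>\theta^{-m_k}\|e_k\|^2. \tag{A.12}$$
If $j$ is not active, then for large $k$
$$\|H_*^mP_je_k\|\le(\kappa/\theta)^m\|e_k\|^2=o(\|e_k\|^2).$$
Thus (A.11) holds if no index is active.

Otherwise let $j$ be the smallest active index, and put $P=P_j$, $r=r_j$, and $p_k=\|Pe_k\|$. By (A.8), for large $k$ and all $i\ge0$,
$$\|H_*^ie_k\|\le C(i+1)^Nr^i\|e_k\|+C\kappa^i\theta^{-m}\|e_k\|^2. \tag{A.13}$$
Taking $i=m$, we see that (A.11) will follow from
$$\|e_k\|/(m_k^Nr^{m_k})\to\infty. \tag{A.14}$$
We suppose that (A.14) is false and derive a contradiction in three steps.

*Step 1: the errors are small.* By (4.1), (A.1), and (A.13), for large $k$,
$$\|e_{k+1}\|\le C_1(m^Nr^m+\|e_k\|)\,\|e_k\|. \tag{A.15}$$
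Fix $r'>r$ and put $b_k=(r')^{2^k}$. By (4.5), $m^Nr^m=o(b_k)$. Hence, for large $k$, the inequality $\|e_k\|\le b_k/(2C_1)$ implies $\|e_{k+1}\|\le b_{k+1}/(2C_1)$. Since (A.14) is false, the first inequality holds for arbitrarily large $k$, and therefore for all large $k$. As $r'>r$ was arbitrary, we conclude, using (A.15) again, that
$$\|e_k\|\le\Gamma_kr^m,\qquad \|e_{k+1}\|\le\Gamma_kr^m\|e_k\|. \tag{A.16}$$

*Step 2: the variation of $H$ is negligible.* Put $d_k=e_k-n(e_k)$. By (4.1) and (A.2),
$$Pe_{k+1}=Pn(e_k)+H_*^mPe_k+R_k,$$
where
$$R_k=\sum_{i=0}^{m-1}PH_*^{m-1-i}(H(x_k)-H_*)H(x_k)^id_k-H_*^mPn(e_k).$$
By (A.1) and (A.13), for $i<m$,
$$\|H(x_k)^id_k\|\le Cm^Nr^i\|e_k\|+C\kappa^i\theta^{-m}\|e_k\|^2 .$$
Using (A.8), $r\le\kappa<\theta$, and then (A.16), we find
$$\|R_k\|\le Cm^{2N+1}\big(r^m\|e_k\|^2+(\kappa/\theta)^m\|e_k\|^3\big)\le\Gamma_kr^m\|e_k\|^2. \tag{A.17}$$

*Step 3: inequality (A.12) persists.* Suppose that it holds at a sufficiently large $k$. Then (A.17) and (A.9) give
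$$\|R_k\|\le\Gamma_k\theta^mr^mp_k\le\tfrac14\|H_*^mPe_k\|.$$
Together with (A.10) and (A.9), this yields
$$p_{k+1}\ge\tfrac14\|H_*^mPe_k\|\ge c\,m^{-N}r^mp_k. \tag{A.18}$$
By (A.16), (A.12), and (A.18),
$$\|e_{k+1}\|^2\le\Gamma_kr^{2m}\theta^mp_k\le\Gamma_k(r\theta)^mp_{k+1}<\theta^{m_{k+1}}p_{k+1}.$$
The last inequality holds because $r<\theta$ and $m_{k+1}=2m+o(2^k)$. So (A.12) holds at $k+1$.

Since $j$ is active, (A.12) and (A.18) therefore hold for all large $k$. Multiplying the inequalities (A.18) and using $m_k\le C2^k$ gives $p_k\ge c\,2^{-Ck^2}r^{M_k}$. Hence
$$\frac{\|e_k\|}{m_k^Nr^{m_k}}\ge c\,2^{-Ck^2}\,r^{-(m_k-M_k)},$$
which tends to infinity by (4.5). This is (A.14), contrary to our supposition. ∎

**Proof of Theorem 4.4(b):** We construct a problem with $x^*=0$ and $B=2F'$, so that $H\equiv\frac12$. At a point where $F(x)=x$ and $F'(x)=1/(1-\beta)$, a step with $m$ inner iterations leads to
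$$G_m(x)=x\,\big(2^{-m}+(1-2^{-m})\beta\big). \tag{A.19}$$
Let $\Sigma_k$ be the set of values of $m_k$, and let $\hat m_k$ be a most probable value. Fix $0<x_0\le1/20$, and put $T_0=\{x_0\}$.

For each $x\in T_k$ in turn we choose a number $\beta(x)$ with $|\beta(x)|\le3|x|$. We then set
$$T_{k+1}=\{G_m(x):x\in T_k,\ m\in\Sigma_k\}.$$
Call $x\in T_k$ *large* if $|x|\ge2^{-\hat m_k}$. If $x$ is not large, take $\beta(x)$ near $0$. If it is large, take $\beta(x)$ near $-1/(2^{\hat m_k}-1)$. This last number has modulus at most $2|x|$, and for it
$$G_m(x)=x\,\frac{2^{-m}-2^{-\hat m_k}}{1-2^{-\hat m_k}}.$$
We can therefore arrange that, for $m\in\Sigma_k$,
$$|G_m(x)|\le\frac{2^{-\max\Sigma_{k+1}}}{k+1}\quad\text{if $x$ is large and }m=\hat m_k, \tag{A.20}$$
$$|G_m(x)|\ge2^{-m-2}|x|\quad\text{otherwise}. \tag{A.21}$$
By avoiding finitely many values of $\beta(x)$, we can also make the new points nonzero, distinct, and different from all points already constructed.

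Since $|G_m(x)|\le\frac34|x|$, the set $T=\bigcup T_k$ accumulates only at $0$. Choose disjoint intervals $|x-y|\le h_y$ about the points $y\in T$, with $0<h_y\le|y|/2$. Choose a smooth $\varphi$ supported in $(-1,1)$, with $\varphi(0)=0$, $\varphi'(0)=1$, and $|\varphi'|\le1$. Define
$$F(x)=x+\sum_{y\in T}\frac{\beta(y)}{1-\beta(y)}\,h_y\,\varphi\Big(\frac{x-y}{h_y}\Big).$$
This function is $C^1$, has the prescribed values and derivatives on $T$, and satisfies $|F'(x)-1|\le\min\{8|x|,\frac15\}$. Thus (i)–(iii) hold, $x_k\in T_k$, and $x_k\to0$.

By the second Borel–Cantelli lemma, almost surely $m_k=\hat m_k$ for infinitely many $k$. We claim that $x_k$ is large for infinitely many of these $k$. If not, (A.21) applies at every sufficiently late step, and (4.5) gives
$$2^{m_k}|x_k|\ge c\,4^{-k}2^{m_k-M_k}\to\infty .$$
But then $x_k$ is large at every late step with $m_k=\hat m_k$, a contradiction.

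At each step where $x_k$ is large and $m_k=\hat m_k$, relations (A.19) and (A.20) give
$$\frac{|x_{k+2}|}{|x_{k+1}|^2}\ge\frac{2^{-m_{k+1}}}{|x_{k+1}|}-3\ge k-2 .$$
Hence the convergence is not Q-quadratic. ∎

**Proof of Corollary 4.5:** For $k\ge5$ we have $m_k=2^k-\xi_k$ and $\pi_k=1/(k^2+1)$. Also
$$m_k-M_k=\sum_{j<k}\xi_j-\xi_k+O(1).$$
Since $\sum\operatorname{Var}(\xi_j)/j^6<\infty$, Kolmogorov's strong law gives $(m_k-M_k)/k^3\to1/6$ almost surely. Lemma A.1 and Theorem 4.4(a) prove the first assertion.

For the second, note that $m_k\ge2^k/16$ always, and that (4.1) gives
$$\|e_{k+1}\|\le(\kappa^{m_k}+C\|e_k\|)\,\|e_k\|.$$
Put $c=\kappa^{1/32}$, so that $\kappa^{m_k}\le c\cdot c^{2^k}$, and suppose that $C\|e_0\|\le c(1-c)$. If $\|e_k\|\le c^{2^k-1}\|e_0\|$, then $C\|e_k\|\le(1-c)c^{2^k}$, and so $\|e_{k+1}\|\le c^{2^k}\|e_k\|$. The assertion follows by induction. ∎
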